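# A short proof of Aoyagi's theorems on Vandermonde matrix type singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of two theorems of Aoyagi on real log canonical thresholds of Vandermonde matrix type singularities. They are the decomposition theorem, for any input dimension, and the formula for the threshold and its order in input dimension one. Newton interpolation and one integral estimate replace recursive blow-ups and toric resolution. The published formula does not hold at every point. After correcting some boundary cases, we prove that it gives the extremal value over the output weights, and we determine exactly where it is attained. We then derive the learning coefficient of a three layered tanh network with one input unit.

## 1 Introduction

In Bayesian estimation with a singular model, the leading terms of the stochastic complexity and the generalization error are governed by a real log canonical threshold [9], [11]. For three layered neural networks and several mixture models, the relevant singularities are those of $\|AB\|^2$, where $B$ is a matrix of Vandermonde type.

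Aoyagi [1] gave two theorems about them. The first splits the threshold into a sum over groups of hidden units. Its proof uses inductive column operations and toric varieties. The second evaluates the sum in input dimension one. For its proof, [1] appeals to the recursive blow-ups and toric resolution of Aoyagi and Watanabe [3] and Aoyagi [2].

Upper bounds for the threshold are easier to obtain. Watanabe [10], [12] derives them by shrinking all input weights at one rate and integrating out the output weights. Kurumadani [6] recovers Aoyagi's value as an upper bound, by blowing up near points where a rank condition holds. The difficulty lies in the opposite inequality, which must control every way in which input weights can collide. The earlier proofs of it known to us follow these collisions through successive blow-ups.

We treat all collisions at once. We list the input weights so that each is as far as possible from its predecessors, and we use these distances as coordinates. A Laplace integral is then bounded by a convergent monomial integral times an integral in one variable. This gives the threshold and its order together. The decomposition theorem follows from Newton's interpolation formula. For these two theorems, the only non-elementary fact used is the general relation between thresholds and Laplace integrals (Lemma 1).

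Several ingredients are borrowed. The triangular Newton form of a Vandermonde matrix appears in [1, Lemma 3]. Our lower bound for the integral is the scaling argument of [10] under the rank condition of [6], and our exponents $s_j$ are the budget allocation of [6]. The ordering is the farthest-point ordering of Gonzalez [5], a relative of the Leja ordering used in interpolation [8].

The printed statements in [1] need some corrections, chiefly a condition on the output weights. We give the necessary and sufficient condition. Remarks 1 and 2 list the changes.

Section 2 states the two theorems, and Section 3 applies them to a neural network. Their proofs are in the two appendices.

## 2 Vandermonde matrix type singularities

Constants carry an asterisk. For a matrix $C$, let $\|C\|$ be its Euclidean norm and $\langle C\rangle$ the ideal generated by its entries. We write $X\lesssim Y$ if $X$ is at most a constant multiple of $Y$, and $X\asymp Y$ if also $Y\lesssim X$.

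**Definition 1** Let $f\ge0$ be a nonzero real analytic germ with $f(w^*)=0$. Let $-c_{w^*}(f)$ be the largest pole of $\int_{\text{near }w^*}f^z\,dw$, and let $\theta_{w^*}(f)$ be its order. We call $(c_{w^*}(f),\theta_{w^*}(f))$ the *pair* of $f$ at $w^*$. We write $(c,\theta)\succeq(c',\theta')$ if $c>c'$, or if $c=c'$ and $\theta\le\theta'$.

The following fact is standard; see [4, Chapter 7], [7], [11].

**Lemma 1** *If $f$ has pair $(c,\theta)$ at $w^*$, then for every sufficiently small neighborhood $U$ of $w^*$,*
$$\int_U e^{-f/\varepsilon^2}dw\asymp\varepsilon^{2c}\bigl(\log(1/\varepsilon)\bigr)^{\theta-1}\qquad(\varepsilon\to0).$$

Thus the pair is unchanged by an analytic change of coordinates, by adding unused variables, or by replacing $f$ with $g\asymp f$. In particular, the pair of $\|C\|^2$ depends only on $\langle C\rangle$. For a sum of functions of disjoint sets of variables the integrals multiply, so both $c$ and $\theta-1$ add. We call this the *sum rule*.

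**Definition 2** Fix integers $M,N,H,Q\ge1$ and $m,r\ge0$. For $b\in\mathbb R^N$ put $[b]_Q=-b$ if $Q$ is even and the first nonzero entry of $b$ is negative. Otherwise put $[b]_Q=b$.

Consider *units* $(a_i,b_i)\in\mathbb R^M\times\mathbb R^N$ for $1\le i\le H+r$. The first $H$ units are variables. The last $r$ are constants $(a_i^*,b_i^*)$, with $a_i^*\ne0$ and with the $[b_i^*]_Q$ nonzero and distinct. Set
$$A=(a_1,\dots,a_{H+r}),\qquad B=(b_i^I)_{i,I},$$
where $I$ runs over the multi-indices with $|I|=m+Qn$, $0\le n\le H+r-1$. The singularities of $\|AB\|^2=0$ are said to be of *Vandermonde matrix type*.

Let $w^*=(a_i^*,b_i^*)_{i\le H}$ be a zero of $AB$. If $\gamma=\pm1$ and $\gamma^Q=1$, replacing a unit by $(\gamma^ma_i,\gamma b_i)$ does not change $AB$. We make such replacements so that $b_i^*=[b_i^*]_Q$ for all $i$.

Put $\beta_0=0$. Let $\beta_1,\dots,\beta_{r'}$ be the distinct nonzero vectors among $b_1^*,\dots,b_{H+r}^*$, with $\beta_\alpha=b^*_{H+\alpha}$ for $1\le\alpha\le r$. The *group* $C_\alpha$ is $\{i: b_i^*=\beta_\alpha\}$, and $H_\alpha$ is the number of variable units in it. So $\#C_\alpha=H_\alpha+1$ for $1\le\alpha\le r$, and $\#C_\alpha=H_\alpha$ otherwise.

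Set $A^{(\alpha)}=(a_i)_{i\in C_\alpha}$ and $B^{(\alpha)}=(b_i^I)_{i\in C_\alpha,\,I}$, where
$$|I|=m+Qn,\ \ 0\le n<H_0\quad(\alpha=0),\qquad\qquad 0\le|I|<\#C_\alpha\quad(\alpha\ge1).$$
Let $f_\alpha=\|A^{(\alpha)}B^{(\alpha)}\|^2$, and let $w^{(\alpha)*}$ be the part of $w^*$ belonging to $C_\alpha$. If $H_0=0$, everything indexed by $\alpha=0$ is omitted below.

**Theorem 1** *At every zero $w^*$ of $AB$,*
$$c_{w^*}(\|AB\|^2)=\sum_{\alpha=0}^{r'}c_{w^{(\alpha)*}}(f_\alpha),\qquad \theta_{w^*}(\|AB\|^2)=1+\sum_{\alpha=0}^{r'}\bigl(\theta_{w^{(\alpha)*}}(f_\alpha)-1\bigr).$$

The proof is in Section 4. The next definition describes the points at which the explicit formula holds.

**Definition 3** For $h\ge1$ put
$$d_j=m+Q(j-1),\qquad k=\max\{i\ge0: M(d_1+\dots+d_i)\le h\}.$$
For $v\in\mathbb R^h$ let $V(v)=(v_i^{d_j})_{i\le h,\,j\le k}$. Let $S_{m,Q}(h)$ be the closure of
$$\{a\in\mathbb R^{M\times h}: aV(v)=0\text{ for some }v\text{ with }\operatorname{rank}V(v)=k\}.$$
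When $k=0$, this is the whole space.

Let $\hat A_0$ be the value of $A^{(0)}$ at $w^*$. For $\alpha\ge1$, let $\hat A_\alpha$ be the value of $A^{(\alpha)}$ with its first column deleted.

**Theorem 2** *Let $N=1$, and let $w^*$ be a zero of $AB$. Put*
$$\lambda^*=\frac{MQk_0(k_0+1)+2H_0}{4(m+k_0Q)}+\frac{Mr'}2+\sum_{\alpha=1}^r\frac{Mk_\alpha(k_\alpha+1)+2H_\alpha}{4(1+k_\alpha)}+\sum_{\alpha=r+1}^{r'}\frac{Mk_\alpha(k_\alpha+1)+2(H_\alpha-1)}{4(1+k_\alpha)},$$
*where $k_\alpha$ is the largest integer $i$ such that*
$$\begin{aligned}M(i(i-1)Q+2mi)&\le2H_0&&(\alpha=0),\\ M(i^2+i)&\le2H_\alpha&&(1\le\alpha\le r),\\ M(i^2+i)&\le2(H_\alpha-1)&&(\alpha>r).\end{aligned}$$
*Let $\Theta$ be the set of $\alpha$ for which $i=k_\alpha$ gives equality, leaving out those $\alpha\ge1$ with $H_\alpha=1$.*

*If $m\ge1$, or $H_0=0$, or $(H_0-1)(Q-1)>1$, the following hold.*

1. *The pair of $\|AB\|^2$ at $w^*$ is $\succeq(\lambda^*,1+\#\Theta)$.*
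2. *Equality holds if the $a_i^*$ with $i\le H$ all vanish, except for one in each of $C_1,\dots,C_r$. Hence $(\lambda^*,1+\#\Theta)$ is the least pair among the zeros with the given $b^*$.*
3. *In general, equality holds if and only if $\hat A_0\in S_{m,Q}(H_0)$ and $\hat A_\alpha\in S_{1,1}(\#C_\alpha-1)$ for every $\alpha\ge1$ with $H_\alpha\ge2$.*

*In the remaining cases $m=0$, and only the contribution of $C_0$ changes.*

4. *If $Q=1$ or $H_0=1$, then 1–3 hold with $C_0$ counted as one more group with $\alpha>r$. If $H_0=Q=2$, then $f_0$ has threshold $(M+1)/2$. Its order is $3$ when $M=1$ and $\hat A_0=0$, and $2$ otherwise.*

The proof is in Section 5.

**Example 1** Take $M=N=m=Q=1$, $H=4$, $r=0$ and $b^*=0$. Then $\lambda^*=7/6$, which is the threshold at $a^*=0$. Near $a^*=(1,1,1,1)$ we have $\sum a_ib_i^2\asymp\sum b_i^2$. Using $y=\sum a_ib_i$ as a coordinate in place of $b_1$, we get
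$$\|AB\|^2\asymp y^2+(b_2^2+b_3^2+b_4^2)^2.$$
The threshold there is $1/2+3/4=5/4$.

**Remark 1** Our statements differ from the printed ones in [1] as follows.

- Theorem 2 of [1] places no condition on $a^*$. Example 1 shows that one is needed, and part 3 gives the weakest possible one.
- For $1\le\alpha\le r$, the matrix $B^{(\alpha)}$ must include the columns of degree $H_\alpha$. Without them, the case $M=N=H=r=1$ would have threshold $1/2$ instead of $1$. In the order formula, the term $-1$ belongs inside the sum.
- An empty group, or a group with $\alpha\ge1$ and $H_\alpha=1$, must not be counted in $\Theta$. In the latter case $f_\alpha$ is comparable to a sum of squares of coordinates.
- The cases in part 4 are not covered by the general formula. For instance, $m=0$ and $H_0=1$ give $f_0=\|a_1\|^2$, whose threshold is $M/2$ rather than $M/2+1/(2Q)$.

## 3 Learning theorem

Let $N=1$, $m=1$, $Q=2$ and $1\le r\le H$. The input $x\in\mathbb R$ has a density $q$ with compact support. The network outputs $\sum_{i\le H}a_i\tanh(b_ix)$ plus standard Gaussian noise in $\mathbb R^M$. The true regression function is $-\sum_{i>H}a_i^*\tanh(b_i^*x)$, with constants as in Definition 2. The Kullback function is therefore
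$$K(w)=\frac12\int\Bigl\|\sum_{i=1}^{H+r}a_i\tanh(b_ix)\Bigr\|^2q(x)\,dx.$$

Two zeros of $K$ play a special role. In both, $r$ units copy the true network and the other $H-r$ units have $a_i=0$. These other units all have $b_i=0$ at the first zero, and all have $b_i=b_{H+1}^*$ at the second. We assume that the prior density $\psi$ is smooth, compactly supported, and positive at these two points.

**Theorem 3 (Watanabe [9], [11])** *Let $-\lambda$ be the largest pole of $\int K^z\psi\,dw$, and let $\theta$ be its order. For $n$ samples, the average stochastic complexity relative to the true distribution is*
$$\lambda\log n-(\theta-1)\log\log n+O(1).$$
*If the Bayes generalization error has an asymptotic expansion, that expansion begins with $\lambda/n-(\theta-1)/(n\log n)$.*

**Theorem 4** *For this network and prior, put $e=H-r$.*

*(a) Suppose that $e\le9$ for $M=1$, that $e\le4$ for $M=2$, or that $e\le M+3$ for $M\ge3$. Let $k=\max\{i:M(i^2+i)\le2(e+1)\}$. Then*
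$$\lambda=(r-1)\frac{M+1}2+\frac M2+\frac{M(k^2+k)+2(e+1)}{4(k+1)}.$$
*The order is $2$ if $e>0$ and $M(k^2+k)=2(e+1)$, and is $1$ otherwise.*

*(b) For larger $e$, let $k=\max\{i:Mi^2\le e\}$. Then*
$$\lambda=r\frac{M+1}2+\frac{M(k^2+k)+e}{4k+2}.$$
*The order is $2$ if $Mk^2=e$ or $(M,e)=(2,5)$, and is $1$ otherwise.*

(Proof) Write $\tanh(bx)=b\,g_x(b^2)$. Newton's formula (see Lemma 2) gives
$$\sum_ia_i\tanh(b_ix)=\sum_{j=1}^{H+r}g_x[b_1^2,\dots,b_j^2]\,G_j,\qquad G_j=\sum_ia_ib_i\prod_{l<j}(b_i^2-b_l^2).$$
The entries of the $G_j$ generate $\langle AB\rangle$. No odd Taylor coefficient of $\tanh$ is zero, so the $j$-th divided difference is an analytic function of $x$ vanishing to order exactly $2j-1$ at $0$. These functions are therefore independent in $L^2(q\,dx)$. Their Gram matrix is continuous in $b$, so locally $K\asymp\|AB\|^2$. It remains to minimize the pair in Theorem 2.

Let $L_Q$ be the inverse function of $E_Q(\sigma)=\int_0^\sigma(1+Q\lfloor s/M\rfloor)\,ds$. Put $\phi_0(x)=L_2(x)$ and $\phi_1(x)=L_1(x+1)-1$. Both are concave and piecewise linear, and both vanish at $0$. Their corners are the positive numbers of the form $Mi^2$ and $Mi(i+1)/2-1$, respectively. In this notation,
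$$2\lambda^*=r(M+1)+\phi_0(H_0)+\sum_{\alpha=1}^r\phi_1(H_\alpha-1)+\sum_{\alpha>r}\bigl(M+L_1(H_\alpha-1)\bigr).$$
An index $\alpha\le r$ lies in $\Theta$ exactly when the corresponding argument is a corner.

For $\alpha>r$ we have $M+L_1(H_\alpha-1)\ge L_1(H_\alpha)\ge\phi_0(H_\alpha)$, and the first inequality is strict if $H_\alpha\ge2$. After this replacement, the arguments of the $\phi_i$ add up to $e$. The case $e=0$ is now immediate.

For $e>0$ and $0\le x\le e$, concavity gives $\phi_i(x)\ge x\phi_i(e)/e$, with strict inequality if $x<e$ is a corner. Hence
$$2\lambda=r(M+1)+\min\{\phi_0(e),\phi_1(e)\}.$$
Moreover, $\theta=2$ if $e$ is a corner of a $\phi_i$ attaining this minimum, and $\theta=1$ otherwise. By part 2 of Theorem 2, this pair occurs at one of the two special zeros.

The difference $\phi_0(e)-\phi_1(e)$ has the sign of $\Delta(\sigma)=E_1(\sigma+1)-E_2(\sigma)-1$ at $\sigma=L_2(e)$. The function $\Delta$ is linear between consecutive integers, and
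$$\Delta(n)=\lfloor n/M\rfloor-\sum_{0\le i<n}\lfloor i/M\rfloor.$$
In particular, it is nonincreasing for $\sigma\ge M$. Its first values show that $\phi_0(e)-\phi_1(e)$ is zero for $e\le M-1$, positive for $M\le e<e_1$, zero for $e_1\le e\le e_2$, and negative for $e>e_2$. Here $(e_1,e_2)$ is $(9,9)$ for $M=1$, $(5,8)$ for $M=2$, and $(M+3,M+3)$ for $M\ge3$. This gives $\lambda$.

For the order we check the ties. In range (a), the only tie at a corner of $\phi_0$ is $(M,e)=(1,9)$, which is also a corner of $\phi_1$. In range (b), the only tie at a corner of $\phi_1$ is $(M,e)=(2,5)$.

Q.E.D.

**Remark 2** The values of $\lambda$ are those of [1, Theorem 4]. The order differs from the printed one only for $(M,e)=(1,0)$ and $(2,5)$.

## 4 Appendix: Proof of Theorem 1

Let $\mathcal O$ be the ring of real analytic germs at $w^*$. We regard $\mathcal O^n$ as an $\mathcal O$-algebra under componentwise multiplication.

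**Lemma 2** *Let $y=(y_1,\dots,y_n)\in\mathcal O^n$, and let $\varphi$ be real analytic near the finite set $\{y_i(w^*)\}$. Then $\varphi(y)=(\varphi(y_i))_i$ is a polynomial in $y$ with coefficients in $\mathcal O$.*

(Proof) Newton's interpolation formula reads
$$\varphi(y)=\sum_{l=1}^n\varphi[y_1,\dots,y_l]\prod_{i<l}(y-y_i),\qquad \varphi[y_1,\dots,y_l]=\frac1{2\pi\sqrt{-1}}\oint\frac{\varphi(\zeta)\,d\zeta}{(\zeta-y_1)\cdots(\zeta-y_l)}.$$
The contour consists of small fixed circles around the distinct points $y_i(w^*)$, so the coefficients are analytic.

Q.E.D.

(Proof of Theorem 1) Let $n=H+r$ and $x_j=(b_{1j},\dots,b_{nj})\in\mathcal O^n$. Let $\mathcal M$ be the $\mathcal O$-span of all monomials $x^I$ with $|I|\in\{m,m+Q,m+2Q,\dots\}$.

*Degrees.* If $y^{(1)},\dots,y^{(n)}$ are monomials of degree $Q$, then $\prod_i(y^{(i)}-y^{(i)}_i)=0$, because the $i$-th factor has zero $i$-th component. So a product of $n$ such monomials is an $\mathcal O$-combination of shorter products. Hence the columns of $B$ span $\mathcal M$. The same argument applies within each group, and with $(0,1)$ in place of $(m,Q)$.

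*Separating the groups.* Monomials of degree $Q$ distinguish the $\beta_\alpha$. Indeed, the powers $\beta_{\alpha j}^Q$ determine the position $j$ of the first nonzero entry and, by our choice of signs, its value. The products $\beta_{\alpha j}^{Q-1}\beta_{\alpha l}$ then determine the other entries.

For each monomial $y$ of degree $Q$ we have $y\mathcal M\subset\mathcal M$, so $\varphi(y)\mathcal M\subset\mathcal M$ by Lemma 2. Take $\varphi=1$ near the value of $y$ at $\beta_\alpha$, and $\varphi=0$ near its other values. The product of these $\varphi(y)$ over all $y$ is the indicator vector $1_\alpha$ of $C_\alpha$. Therefore
$$\mathcal M=\bigoplus_\alpha1_\alpha\mathcal M,$$
and $1_0\mathcal M$ is spanned by the columns of $B^{(0)}$.

*The groups with $\alpha\ge1$.* Choose $j$ with $\beta_{\alpha j}\neq0$. Let $\chi$ be the analytic branch of the $Q$-th root with $\chi(\beta_{\alpha j}^Q)=\beta_{\alpha j}$. Given any $I$, choose $p\ge0$ with $|I|+p\in\{m,m+Q,\dots\}$. Take $\varphi=\chi^{-p}$ near $\beta_{\alpha j}^Q$, and $\varphi=0$ near the other values of $x_j^Q$. Then
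$$1_\alpha x^I=1_\alpha\,\varphi(x_j^Q)\,x_j^px^I\in\mathcal M.$$
So $1_\alpha\mathcal M$ is spanned by the $1_\alpha x^I$ of all degrees, and hence by the columns of $B^{(\alpha)}$.

Multiplying by $A$ gives $\langle AB\rangle=\sum_\alpha\langle A^{(\alpha)}B^{(\alpha)}\rangle$, so $\|AB\|^2\asymp\sum_\alpha f_\alpha$. Each $f_\alpha$ vanishes at $w^*$, which forces $H_\alpha\ge1$ for $1\le\alpha\le r$. The $f_\alpha$ have disjoint variables, and the sum rule finishes the proof.

Q.E.D.

## 5 Appendix: Proof of Theorem 2

We first treat a single group at the origin. With $d_j$ and $k$ as in Definition 3, put
$$\Phi_{m,Q}(a,b)=\sum_{j=1}^h\Bigl\|\sum_{i=1}^ha_ib_i^{d_j}\Bigr\|^2,\qquad a_i\in\mathbb R^M,\quad b_i\in\mathbb R.$$

**Lemma 3** *Assume $m\ge1$ or $(h-1)(Q-1)>1$. Put*
$$\sigma=\frac{MQk(k+1)+2h}{2(m+kQ)},$$
*and let $\theta=2$ if $M(d_1+\dots+d_k)=h$, and $\theta=1$ otherwise. At any zero $(a^*,0)$, the pair of $\Phi=\Phi_{m,Q}$ is $\succeq(\sigma/2,\theta)$. Equality holds if and only if $a^*\in S_{m,Q}(h)$.*

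(Proof) If $M=m=h=1$, then $\Phi=a^2b^2$ and $S_{m,Q}(h)=\{0\}$, so the claim is clear. In all other cases $M(d_1+\dots+d_h)>h$, that is, $k<h$.

Define $s_1=\dots=s_k=M$, $s_{k+1}\in[0,M)$ and $s_{k+2}=\dots=s_h=0$ by the condition
$$\sum_j s_jd_j=h.$$
A direct calculation gives $\sum_js_j=\sigma$. Let $p$ be the last index with $s_p>0$. Then $d_p>0$. We have $p=k$ if $\theta=2$, and $p=k+1$ if $\theta=1$. Put
$$t_-=\varepsilon^{1/d_p},\qquad t_+=\varepsilon^{1/d_{k+1}},\qquad\Lambda=1+\log(t_+/t_-)\asymp(\log(1/\varepsilon))^{\theta-1}.$$

Let $Z=\int_Ue^{-\Phi/\varepsilon^2}da\,db$, where $U$ is a small neighborhood of $(a^*,0)$. By Lemma 1, we must compare $Z$ with $\varepsilon^\sigma\Lambda$.

*Step 1: integration in $a$.* Fix $b\in[-1,1]^h$, and list the units in any order. Put
$$P_j(x)=x^m\prod_{i<j}(x^Q-b_i^Q),\qquad G_j=\sum_{i}a_iP_j(b_i),\qquad\delta_j=|P_j(b_j)|.$$
The polynomial $P_j$ is a combination of $x^{d_1},\dots,x^{d_j}$ with bounded coefficients, so $\sum\|G_j\|^2\lesssim\Phi$. Also, $G_j$ involves only $a_j,\dots,a_h$, and the coefficient of $a_j$ is $\pm\delta_j$. Integrating over $a_1,a_2,\dots,a_h$ in turn, each in a fixed ball, we get
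$$\int e^{-\Phi/\varepsilon^2}da\lesssim\prod_j\min(1,\varepsilon/\delta_j)^M\le\prod_j(\varepsilon/\delta_j)^{s'_j}\qquad\text{for all }s'\in[0,M]^h.\tag{1}$$
Replacing each $b_i$ by $|b_i|$ does not increase any $\delta_j$. So, in estimating the right side, we may assume $b\in[0,1]^h$.

*Step 2: the ordering.* Put $b_0=0$. Choose the order so that each $b_j$ is, among the points not yet listed, farthest from $\{b_0,\dots,b_{j-1}\}$. Call this distance $\rho_j$. Then $\rho_1=b_1=\max_i b_i$ and $\rho_1\ge\dots\ge\rho_h$.

Each $\rho_j$ equals $\pm(b_j-b_i)$ for some $i<j$. Hence the cube splits into finitely many pieces, on each of which $b\mapsto\rho$ is linear with determinant $\pm1$. Write $t=\rho_1$ and $\rho_j=tu_j$. On each piece,
$$db=t^h\,\frac{dt}t\,du_2\cdots du_h,\qquad1=u_1\ge u_2\ge\dots\ge u_h\ge0.$$

For $x,y\ge0$ we have $|x^Q-y^Q|\ge|x-y|\max(x,y)^{Q-1}\ge|x-y|^Q$. Thus, for $j\ge2$,
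$$\delta_j\ge b_j^m\,(t-b_j)\,t^{Q-1}\rho_j^{Q(j-2)}.$$
Both $b_j$ and $t-b_j$ are at least $\rho_j$, and one of them is at least $t/2$. Together with $\delta_1=t^m$, this gives, for all $j$,
$$\delta_j\ge\tfrac12\,t^{d_j}u_j^{d_j-g},\qquad g=\begin{cases}Q&(m\ge1),\\Q-1&(m=0).\end{cases}\tag{2}$$
Our hypothesis ensures that $g\ge1$.

*Step 3: $Z\lesssim\varepsilon^\sigma\Lambda$.* Let $R_s(u)=\prod_ju_j^{-s_j(d_j-g)}$. Integrating in the order $u_h,\dots,u_2$ shows that $R_s$ is integrable over $1\ge u_2\ge\dots\ge u_h\ge0$, provided that
$$\sum_{j>l}s_j(d_j-g)<h-l\qquad(1\le l<h).\tag{3}$$
If $s_{l+1}=0$, the left side is zero. Otherwise it equals
$$h-M(d_1+\dots+d_l)-g\sum_{j>l}s_j.$$
Since $d_1+\dots+d_l\ge l$ unless $m=0$ and $l=1$, only that case remains. There we need $(Q-1)\sum_{j>1}s_j>1$. This is clear if $p\ge3$. If $p=2$, then $s_2=h/Q$, and the inequality is the hypothesis $(h-1)(Q-1)>1$. This proves (3).

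The inequalities (3) are strict. So, for a small fixed $\eta>0$, they persist if we raise $s_{k+1}$ by $\eta$ or lower $s_p$ by $\eta$, and the exponents stay in $[0,M]$. Let $R$ be the sum of the functions $R_{s'}$ for $s$ and these two perturbations. It is integrable. Applying (1) and (2) with each of the three choices gives
$$t^h\int e^{-\Phi/\varepsilon^2}da\lesssim\varepsilon^\sigma R(u)\,\omega(t),\qquad\omega(t)=\min\Bigl\{1,\ \frac{\varepsilon}{t^{d_{k+1}}},\ \frac{t^{d_p}}{\varepsilon}\Bigr\}^{\eta}.\tag{4}$$
The function $\omega$ equals $1$ on $[t_-,t_+]$. Outside this interval it is a fixed positive power of $t/t_-$ or of $t_+/t$. Hence $\int_0^1\omega\,dt/t\lesssim\Lambda$, and so $Z\lesssim\varepsilon^\sigma\Lambda$.

*Step 4: $Z\gtrsim\varepsilon^\sigma\Lambda$ if $a^*\in S_{m,Q}(h)$.* Choose $a^0$ and $v^0$ such that $(a^0,0)$ is interior to $U$, $a^0V(v^0)=0$ and $\operatorname{rank}V(v^0)=k$. The vectors $y_j=\sum_ia_iv_i^{d_j}$, $j\le k$, vanish at $(a^0,v^0)$. On a small neighborhood $\Omega$ of this point, they can replace $k$ of the $a_i$ as coordinates.

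For $t\in[t_-,t_+]$ consider the set
$$\{(a,tv):(a,v)\in\Omega,\ \|y_j\|\le\varepsilon/t^{d_j}\text{ for }j\le k\}.$$
It lies in $U$ for small $\varepsilon$. On it $\Phi\lesssim\varepsilon^2$, since $t^{d_j}\le\varepsilon$ for $j>k$. Since $\varepsilon/t^{d_j}\le1$ for $j\le k$, its volume is
$$\gtrsim t^h\prod_{j\le k}(\varepsilon/t^{d_j})^M=\varepsilon^\sigma(t^{d_{k+1}}/\varepsilon)^{s_{k+1}}=\varepsilon^\sigma.$$
The last equality holds because either $s_{k+1}=0$ or $t=t_-=t_+$.

If $\theta=1$, one such set suffices. If $\theta=2$, then $k\ge1$ and $v^0\ne0$ (for $m=0$, note that $d_k>0$ forces $k\ge2$). For small $\Omega$, the sets with $t=2^{-n}t_+\in[t_-,t_+]$ are then disjoint, and their number is $\asymp\Lambda$.

*Step 5: $Z=o(\varepsilon^\sigma\Lambda)$ if $a^*\notin S_{m,Q}(h)$.* This step is needed only for the "only if" assertion. Here $k\ge1$. We may take $a$ in a closed ball disjoint from $S_{m,Q}(h)$.

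Fix $\tau>0$. Where $u_h\ge\tau$, the numbers $0,|v_1|,\dots,|v_h|$ for $v=b/t\in[-1,1]^h$ are at least $\tau$ apart. Such $v$ form a compact set on which $V(v)$ has rank $k$. So $\|aV(v)\|$ is bounded below, and $\Phi\gtrsim t^{2d_k}$.

Write $e^{-\Phi/\varepsilon^2}$ as the square of $e^{-\Phi/(2\varepsilon^2)}$, and apply (4) to one factor. The other factor lets us replace $\omega$ on this region by
$$\omega_1=\omega\cdot\min(1,\varepsilon/t^{d_k})^\eta,$$
at the cost of a constant depending on $\tau$. If $p=k$, then $\int_0^1\omega_1\,dt/t=O(1)$. If $p=k+1$, then $\omega_1\le t^{Q\eta}$ and $\omega_1\to0$ pointwise, so this integral tends to $0$. In both cases it is $o(\Lambda)$.

Using (4) on the rest of $U$, we obtain
$$\limsup_{\varepsilon\to0}\frac Z{\varepsilon^\sigma\Lambda}\lesssim\int_{u_h<\tau}R\,du,$$
with a constant independent of $\tau$. Now let $\tau\to0$.

Q.E.D.

(Proof of Theorem 2) By Theorem 1, it suffices to treat each $f_\alpha$. We have $f_0=\Phi_{m,Q}$ with $h=H_0$. Outside the cases of part 4, Lemma 3 applies to it directly.

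Let $\alpha\ge1$ and $h=\#C_\alpha-1$. Number the units of $C_\alpha$ as $0,\dots,h$, with the constant unit last if there is one. Replace the basis $1,x,\dots,x^h$ by $1,x-b_0,\dots,(x-b_0)^h$. This gives
$$f_\alpha\asymp\|z\|^2+\Phi_{1,1}(a_1,\dots,a_h,b'),\qquad z=\sum_{i=0}^ha_i,\quad b'_i=b_i-b_0.\tag{5}$$
The entries of $z$, of $b'$, and of the variable $a_i$ with $i\ge1$ are independent coordinates. The term $\|z\|^2$ has pair $(M/2,1)$.

If $H_\alpha=1$, the second term is absent for $\alpha>r$, and is $\asymp b_1'^2$ for $\alpha\le r$. This gives the stated threshold, with order $1$.

Let $H_\alpha\ge2$. For $\alpha>r$, Lemma 3 applies to the second term at $(\hat A_\alpha,0)$. For $\alpha\le r$, the vector $a_h$ is a constant $a_h^*\neq0$, but letting it vary does not change the pair. Indeed, the matrix
$$T(\xi)=\mathrm{Id}+(\xi-a_h^*)(a_h^*)^{t}/\|a_h^*\|^2$$
equals the identity at $\xi=a_h^*$ and sends $a_h^*$ to $\xi$. For $\xi$ near $a_h^*$, it follows that
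$$\Phi_{1,1}(Ta_1,\dots,Ta_{h-1},\xi,b')\asymp\Phi_{1,1}(a_1,\dots,a_{h-1},a_h^*,b').$$
So, after a change of coordinates, $\xi$ is an unused variable, and Lemma 3 again applies at $(\hat A_\alpha,0)$. The sum rule now gives parts 1 and 3.

For part 2, list first in each of $C_1,\dots,C_r$ the variable unit with nonzero weight. Every matrix $\hat A_\alpha$ occurring in part 3 is then either zero, or of the form $(0,\dots,0,a_h^*)$ with $h\ge2$ and hence $k<h$. The zero matrix satisfies Definition 3 with $v=(1,\dots,h)$. A matrix of the second form satisfies it with $v=(1,\dots,k,0,\dots,0)$. A zero of $AB$ of this kind exists for the given $b^*$: give the first unit of $C_\alpha$ the weight $-a^*_{H+\alpha}$ for $1\le\alpha\le r$.

For part 4, let $m=0$. If $Q=1$ or $H_0=1$, then $B^{(0)}$ has the columns of degrees $0,\dots,H_0-1$, so (5) applies to $f_0$ as well. If $H_0=Q=2$, then
$$f_0\asymp\|a_1+a_2\|^2+\|a_2\|^2(b_2-b_1)^2(b_2+b_1)^2.$$
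The zeta function of the last term is a product over its three factors. The last two each have a simple pole at $-1/2$. The first has its largest pole at $-M/2$, a simple one, if $a_2^*=0$, and has no pole otherwise. The sum rule gives the stated pair.

Q.E.D.
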